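# Nearly tight bounds for families of Natarajan dimension d

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N(n,k,d)$ be the largest size of a family of functions $\{1,\dots,n\}\to\{1,\dots,k\}$ of Natarajan dimension at most $d$. The Haussler–Long bound gives $N(n,k,d)\le\sum_{i\le d}\binom ni\binom k2^i$. We show that for every $d\ge1$, $k\ge2$ and $n\ge dk$ this is tight up to a factor $(O(\log^2k))^d$. We also show that for $k\ge4$ it is never asymptotically exact: its leading term can be multiplied by an absolute constant smaller than 1. Finally, we prove that $N(n,4,1)=5n-1$ for all $n\ge1$.

## 1 Introduction

Write $[k]=\{1,\dots,k\}$, and let $\mathcal F$ be a family of functions $[n]\to[k]$. We call the elements of the domain *coordinates*. A set $A$ of coordinates is *2-shattered* if there are two-element sets $V_x\subseteq[k]$, $x\in A$, such that every element of $\prod_{x\in A}V_x$ is the restriction of a member of $\mathcal F$. The *Natarajan dimension* [12] of $\mathcal F$ is the largest size of a 2-shattered set. For $k=2$ it is the Vapnik–Chervonenkis dimension, and Sauer's lemma [13, 14, 15] says that $N(n,2,d)=\sum_{i\le d}\binom ni$.

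For general $k$, the inductive argument of Haussler and Long [10] gives

$$N(n,k,d)\le\sum_{i=0}^d\binom ni\binom k2^i. \tag{1}$$

This is the standard counting tool in multiclass learning. For fixed $d$ it has order $k^{2d}n^d$, while their examples have order $k^dn^d$.

Fischer and Matoušek [8] raised the problem of closing this gap. They improved the lower bound by means of hypergraphs with a forbidden complete multipartite subhypergraph, and they proved that $N(n,3,1)=3n$. They also singled out the case $n=3$, $d=1$, which is a question on triangles in tripartite graphs. For that case Coulter, Matthews and Timmons [4] obtained a lower bound of order $k^{5/3}$, and Fang and Xu [7] one of order $k^{17/10}$. With the standard gluing and product operations recalled in Section 2, the latter gives $\Omega(k^{17d/10}n^d)$ for fixed $d$. Hanneke, Meng, Moran and Shaeiri [9] recently found the exact Sauer lemma for a different parameter, the DS dimension [5, 3]. There the exponent of $k$ equals the dimension.

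We determine the exponent of $k$ for the Natarajan dimension when $n\ge dk$: it is $2d$, for every $d$ (Theorem 2). Instead of using one graph on a bounded number of coordinates, we iterate a construction in which the number of coordinates grows with $k$. Each of about $\log_2\log_2k$ rounds loses only a constant factor.

We then improve (1) itself. In Section 3 we lower its leading coefficient for $d=1$ and all $k\ge4$, and obtain the exact value $N(n,4,1)=5n-1$ (Theorem 4). In Section 4 we show that for $k\ge 4$ a fixed fraction of the leading term can be saved, independently of $k$ and $d$ (Theorem 7). In particular, for $d=1$ the bound (1) is asymptotically exact as $n\to\infty$ if and only if $k\le3$.

Our lower bound needs many coordinates and says nothing new about $n=3$. A logarithmic gap also remains:

**Problem 1** *Is $\sup_n N(n,k,1)/n=o(k^2)$ as $k\to\infty$?*

Two values, one at a coordinate $z$ and one at another coordinate $u$, are called *adjacent* if some member of $\mathcal F$ takes both. This defines a bipartite graph $G_{zu}$. The family has Natarajan dimension at most 1 exactly when no $G_{zu}$ contains a 4-cycle, and we then call it *square-free*. Permuting the values at one coordinate preserves this property.

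## 2 A General Lower Bound

**Theorem 2** *There is an absolute constant $c>0$ such that for all $d\ge1$, $k\ge2$ and $n\ge dk$,*

$$\left(\frac{c\,nk^2}{d\log^2k}\right)^d\le N(n,k,d)\le\left(\frac{e\,nk^2}{2d}\right)^d.$$

The upper bound follows from (1). The lower bound rests on the following step, which roughly squares the number of values.

**Lemma 3** *Let $q$ be a prime, and let $\mathcal G$ be a nonempty square-free family of injective functions on $r$ coordinates with at most $q$ values. Then there is a square-free family of $q^3|\mathcal G|$ injective functions on $qr$ coordinates with at most $2q^2$ values.*

**Proof.** Injectivity gives $r\le q$, so we may regard the members of $\mathcal G$ as functions $S\to\mathbb F_q$, where $S\subseteq\mathbb F_q$ and $|S|=r$. The new set of coordinates is $S\times\mathbb F_q$. For $\sigma,\beta\in\mathbb F_q$, call $\{(s,\sigma s+\beta):s\in S\}$ a *block of slope $\sigma$*. The blocks of a given slope partition the coordinates, and two coordinates lie in at most one common block.

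The new values are the $q^2$ points of the plane $\mathbb F_q^2$ and its $q^2$ nonvertical lines. Take a nonvertical line $\ell$, a block $B$ of the same slope, and $g\in\mathcal G$. Define

$$f_{\ell,B,g}(s,t)=\begin{cases}\text{the point of $\ell$ with first entry } g(s)&\text{for }(s,t)\in B,\\ \ell&\text{for }(s,t)\notin B.\end{cases}$$

The function determines $\ell$, $B$ and $g$, so we obtain $q^2\cdot q\cdot|\mathcal G|$ functions.

Fix two coordinates $x=(s,t)$ and $y=(s',t')$. If they lie in a common block, let $\sigma_0$ be its slope. Otherwise $\sigma_0$ is undefined and differs from all slopes. The edges of $G_{xy}$ are of three kinds:

(a) a line and the same line;

(b) a point and a line through it, the slope of the line being different from $\sigma_0$;

(c) two points on a line of slope $\sigma_0$, with first entries $g(s)$ and $g(s')$ for some $g\in\mathcal G$. These points are distinct, because $g$ is injective.

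Suppose that two-element sets $V_x,V_y$ span a 4-cycle. If one of them consisted of two lines, then by (a) the other would consist of two points. Both points would lie on both lines, which is impossible. So there are points $p\in V_x$ and $p'\in V_y$. By (c), they span a line $\ell_0$ of slope $\sigma_0$, and every point in $V_x\cup V_y$ lies on $\ell_0$.

Suppose that $V_x$ contains a line $\ell$. Then $p'\in\ell$, and $\ell\ne\ell_0$ by (b). The second element of $V_y$ is either another point of $\ell\cap\ell_0$, or it is $\ell$ itself, in which case $p\in\ell$. Either way $\ell$ and $\ell_0$ share two points, a contradiction. By symmetry $V_y$ contains no line either. So all four values are points of $\ell_0$, and their first entries 2-shatter $\{s,s'\}$ in $\mathcal G$, again a contradiction.

It remains to make the functions injective. Identify a line with the pair $(\sigma,\tau)$ of its slope and intercept. At the coordinate $(s,t)$, rename the line $(\sigma,\tau)$ as $(\sigma+s,\tau+t)$. The family stays square-free, and the line values of each function become distinct. Its point values were distinct already. $\square$

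**Proof of Theorem 2.** By the prime number theorem with error term [6], there are constants $C,k^*$ with the following property. For every $k>k^*$ we have $C/\log k\le\frac12$, and there is a prime $q$ with $2q^2\le k$ and

$$q^4/k^2\ge\tfrac14\,(1-C/\log k).$$

Put $k_0=k$, and as long as $k_i>k^*$ let $k_{i+1}$ be such a prime for $k_i$. The sequence ends with some $k_t$ satisfying $2\le k_t\le k^*$. Since $\log k_{i+1}\le\frac12\log k_i$, we have $2^t\le\log_2k$, and the sum $\sum_{i<t}1/\log k_i$ is bounded by a constant.

Start with all $k_t$ functions on a single coordinate, and apply Lemma 3 with $q=k_t,k_{t-1},\dots,k_1$ in turn. We obtain a square-free family $\mathcal G$ of injective functions with at most $k$ values, on $r\le k$ coordinates. It has at least two members, and

$$\frac{|\mathcal G|}{rk^2}=\frac{k_t}{k^2}\prod_{i=1}^tk_i^2=\frac1{k_t}\prod_{i=0}^{t-1}\frac{k_{i+1}^4}{k_i^2}=\Omega(4^{-t})=\Omega\Big(\frac1{\log^2k}\Big).$$

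For $n\ge k$, take $\lfloor n/r\rfloor$ disjoint copies of the domain of $\mathcal G$, and fix $g_0\in\mathcal G$. Consider the functions that equal a member of $\mathcal G$ on one copy, $g_0$ on all other copies, and 1 on the unused coordinates. No such function deviates from $g_0$ in two copies, so coordinates from different copies are not 2-shattered. Hence

$$N(n,k,1)\ge\lfloor n/r\rfloor(|\mathcal G|-1)=\Omega(nk^2/\log^2k).$$

Finally, for $n\ge dk$ take the product of $d$ such families on disjoint sets of $\lfloor n/d\rfloor$ coordinates, and again use the value 1 on the unused coordinates. Among any $d+1$ used coordinates, two belong to the same factor. So the product has Natarajan dimension at most $d$. $\square$

## 3 A Tight Bound for a Special Case

**Theorem 4** *For $k\ge4$ and $n\ge1$,*

$$k+(2k-3)(n-1)\le N(n,k,1)\le k+\left(\tbinom k2-1\right)(n-1).$$

*In particular, $N(n,4,1)=5n-1$.*

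In this section and the next, $\mathcal F$ is a nonempty square-free family on a finite set $I$ of coordinates. We let $k_z$ be the number of values that it takes at $z$. An *edge at $z$* is a pair of members that differ only at $z$. It has two values at $z$ and one value at every other coordinate. Two different edges at $z$ cannot have the same pair of values at $z$, since they would give a 4-cycle.

The *loss* of a set of coordinates is the amount by which $|\mathcal F|$ drops when these coordinates are deleted. Group the members of $\mathcal F$ into classes that agree outside $z$. The loss of $z$ is the sum of $|C|-1$ over all classes $C$. It is therefore at most the number of edges at $z$, which is at most $\binom{k_z}2$. This is the argument behind (1).

For $z\ne u$, the *line* of a value at $u$ is the set of values at $z$ adjacent to it. Two lines share at most one value. We first treat families in which every $G_{zu}$ has one dominant line.

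**Lemma 5** *Let $I\neq\emptyset$ and $r\ge2$, and assume the following.*

*(i) For all $z\ne u$, exactly one value $c(z,u)$ at $u$ is adjacent to $r$ or more values at $z$.*

*(ii) For every $z$ and every value $b$ at $z$, we are given a nonempty set $H(z,b)$ of edges at $z$. At each $u\neq z$ these edges take either only the value $c(z,u)$, or at least $r$ values. The first alternative holds if $b=c(u,z)$.*

*Then for some $z$ and $b$, all edges of $H(z,b)$ agree outside $z$.*

**Proof.** Suppose not, and choose $z_0,b_0$ arbitrarily. Given $z_t,b_t$, put $H_t=H(z_t,b_t)$. Choose $z_{t+1}\ne z_t$ at which $H_t$ takes at least $r$ values, and set

$$a_t=c(z_{t+1},z_t),\qquad b_{t+1}=c(z_t,z_{t+1}).$$

By (ii), $a_t\ne b_t$. We claim that for all $s<t$ we have $z_s\ne z_t$, and $H_t$ takes only the value $a_s$ at $z_s$. Since $I$ is finite, this is a contradiction.

Assume the claim for $t$, and let $s<t$. The edges of $H_t$ are constant at $z_s$ and take at least $r$ values at $z_{t+1}$. So $z_{t+1}\ne z_s$ and $c(z_{t+1},z_s)=a_s$.

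We now show, by downward induction on $s\le t$, that $H_{t+1}$ takes only the value $a_s$ at $z_s$. For $s=t$ this is (ii). Let $s<t$, and suppose that $H_{t+1}$ takes only $a_{s+1}$ at $z_{s+1}$. Since $a_{s+1}\ne b_{s+1}=c(z_s,z_{s+1})$, the value $a_{s+1}$ is adjacent to fewer than $r$ values at $z_s$. So $H_{t+1}$ takes fewer than $r$ values at $z_s$, and by (ii) it takes only $c(z_{t+1},z_s)=a_s$. $\square$

Call $\mathcal F$ *saturated* if $I\ne\emptyset$ and every coordinate $z$ has loss exactly $\binom{k_z}2$. In that case every pair of values at $z$ belongs to an edge, and different edges at $z$ differ outside $z$.

**Lemma 6** *Let $\mathcal F$ be saturated, with $k_z\ge4$ for all $z$. Then there is a set $Z$ of coordinates with $2\le|Z|\le6$, such that $k_z=7$ for all $z\in Z$ and the loss of $Z$ is less than $21(|Z|-1)$.*

**Proof.** We use induction on $|I|$. A family on a single coordinate has loss $k_z-1<\binom{k_z}2$, so $|I|\ge2$.

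In $G_{zu}$, any two vertices on the same side have exactly one common neighbor. By the de Bruijn–Erdős theorem [2], a linear space on $k$ points with more than one line has at least $k$ lines, with equality only for near-pencils and projective planes. Applying this to the larger side, we find that $G_{zu}$ is of one of three types.

- A *cross*: one value at $u$ is adjacent to all values at $z$, one value at $z$ is adjacent to all values at $u$, and there are no other adjacencies.
- A *near-pencil*: $k_z=k_u$, one line contains all values at $z$ except one value $p$, and the other lines are the pairs containing $p$. The same description holds with $z$ and $u$ exchanged.
- A *plane*: the incidence graph of a projective plane of order at least 2.

Suppose that no plane occurs. Let $H(z,b)$ consist of the edges at $z$ that avoid the value $b$. The hypotheses of Lemma 5 hold with $r=3$. Indeed, in a near-pencil we have $p=c(u,z)$, and for $b\ne p$ the edges of $H(z,b)$ take $k_z-1\ge3$ values at $u$. So at least three edges at some $z$ agree outside $z$, contrary to saturation.

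Hence some $G_{zj}$ is a plane. Let $y$ be a third coordinate for which $G_{zy}$ is not a plane, and let $\ell$ be the value at $y$ with the largest line at $z$. Each line of the plane contains two values adjacent to $\ell$. The edge on these two values shows that the corresponding value at $j$ is adjacent to $\ell$. So $\ell$ is adjacent to all values at $j$. By symmetry, it is adjacent to all values at $z$.

It follows that there is a set $Z$ with $|Z|\ge2$ such that any two coordinates of $Z$ form a plane, and each $y\notin Z$ has a value $\ell_y$ adjacent to all values at all coordinates of $Z$. All these planes have the same order $q$. Let $\mathcal B$ consist of the members of $\mathcal F$ with value $\ell_y$ at every $y\notin Z$. Any two distinct members that agree outside $Z$ belong to $\mathcal B$. So $\mathcal B$ contains all edges at coordinates of $Z$, and the loss of $Z$ is $|\mathcal B|-1$.

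The members of $\mathcal B$ with a fixed value at a fixed $j\in Z$ form a saturated family on $Z\setminus\{j\}$, with $q+1$ values at each coordinate. If $q\ge3$, the induction hypothesis gives $q+1=7$. But there is no projective plane of order 6 [1]. Thus $q=2$, and $k_z=7$ on $Z$. Two coordinates of $Z$ carry 21 patterns, and each further coordinate adds at most 21. Hence $|\mathcal B|\le21(|Z|-1)$.

To bound $|Z|$, let $z,j,y\in Z$ be distinct. Suppose that a value $c$ at $j$ and a value $\ell$ at $y$ have the same line $A$ at $z$. An edge inside $A$ shows that $c$ and $\ell$ are adjacent. Let $c',c''$ be the other two neighbors of $\ell$ at $j$.

The edge at $j$ with values $c',c''$ takes the value $\ell$ at $y$, and hence some value $a\in A$ at $z$. This $a$ is the only element of $A$ adjacent to $c'$. If $b\ne\ell$ is a neighbor of $c'$ at $y$, then the edge at $y$ with values $\ell,b$ takes $c'$ at $j$, and therefore $a$ at $z$. So $a$ is adjacent to all three neighbors of $c'$ at $y$, and likewise to those of $c''$. These are five values, which is impossible in a plane of order 2.

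Thus different coordinates of $Z\setminus\{z\}$ induce different lines through a fixed pair of values at $z$. Only five triples contain this pair, so $|Z|\le6$. $\square$

**Proof of Theorem 4.** For the lower bound we replace one value of the three-valued family of Fischer and Matoušek [8] by $k-2$ copies. Write functions as words, and take

$$1^i2^{n-i}\ \ (0\le i\le n),\qquad a^i1^{n-i}\ \ (1\le i\le n),\qquad 2^ia^{n-i}\ \ (1\le i\le n-1),$$

where $3\le a\le k$. These are $n+1+(k-2)(2n-1)=k+(2k-3)(n-1)$ functions. For coordinates $x<y$, the neighborhoods of the values $1$, $2$ and $a$ at $x$ are contained in $\{1,2\}$, $\{2,3,\dots,k\}$ and $\{1,a\}$, respectively. Any two of these sets share one element, so the family is square-free.

For the upper bound we use induction on $n$, the case $n=1$ being trivial. If some coordinate has loss at most $\binom k2-1$, we delete it. Otherwise the family is saturated, with $k$ values at every coordinate. Lemma 6 then gives $k=7$ and a set $Z$ of loss less than $20|Z|$. If $Z\ne[n]$, we delete $Z$. If $Z=[n]$, then $n\le6$ and $|\mathcal F|\le21(n-1)\le7+20(n-1)$. $\square$

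## 4 A General Upper Bound

**Theorem 7** *There is an absolute constant $\eta>0$ such that for all $k\ge4$ and $n,d\ge1$,*

$$N(n,k,d)\le\sum_{i=0}^{d-1}\binom ni\binom k2^i+(1-\eta)\binom nd\binom k2^d.$$

We prove an approximate version of Lemma 6 that passes from about $m$ values to about $\sqrt m$ values, with summable errors. Put $w(\mathcal F)=\sum_z\binom{k_z}2$. Call $\mathcal F$ *$m$-balanced* if $m\le k_z\le3m/2$ for all $z$.

**Lemma 8** *There is $\eta>0$ such that, with $\varepsilon(m)=\eta(1+m^{-1/4})$, every $m$-balanced square-free family with integer $m\ge8$ satisfies*

$$|\mathcal F|-1\le(1-\varepsilon(m))\,w(\mathcal F).$$

**Proof.** All constants implicit in $O(\cdot)$ are absolute. We first fix a large $m_0$ and then a small $\eta$.

By Lemma 6, a family with $I\neq\emptyset$ and all $k_z\ge8$ has a coordinate $z$ of loss at most $\binom{k_z}2-1$. Deleting such coordinates one at a time gives $|\mathcal F|-1\le w(\mathcal F)-|I|$. This settles $m\le m_0$ if $\eta$ is small enough.

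For $m>m_0$ we use induction on $m$ and, for fixed $m$, on $|I|$. The case $I=\emptyset$ is trivial. It suffices to find a nonempty set $Z'$ whose loss is at most $(1-\varepsilon(m))\sum_{z\in Z'}\binom{k_z}2$. So we may assume that every $z$ has loss greater than $(1-\varepsilon(m))\binom{k_z}2$.

Call a value at $z$ *good* if it lies in at most $m/100$ pairs of values that do not belong to an edge. At most $\beta m$ values at $z$ are not good, where $\beta=450\eta$.

*Step 1: heavy and light pairs.* Fix $z\ne u$, and consider the lines induced by $u$ at $z$. They cover the value pairs of all edges at $z$, and their total size is $O(m^{3/2})$ by the Kővári–Sós–Turán theorem [11]. Every other line meets a given line $A$ at most once. Consequently only $O(m^{3/2})$ edges have exactly one value in $A$.

Suppose that $|A|\ge m/10$ for some line $A$. Then only $O(\sqrt m)$ good values lie outside $A$, and so $|A|\ge k_z-m/100$. A good value $p\notin A$ forms edges with at least $0.98m$ values of $A$, and these edges have distinct values at $u$. Two such values $p$ would require $1.96m-1>k_u$ values at $u$. So at most one good value lies outside $A$. In this case we say that $u$ is *heavy* for $z$, and we write $c(z,u)$ for the value whose line is $A$. Every other line has at most $m/100+1$ elements, of which at most two are good.

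Otherwise all lines have fewer than $m/10$ elements. Then every good value on a line lies in at least $m/2$ edges leaving that line. So each line has at most $C_1\sqrt m$ good values, for an absolute constant $C_1$. In this case we say that $u$ is *light* for $z$.

These relations are symmetric. Suppose that $u$ is heavy for $z$, with large line $A$, and that $z$ is light for $u$. The lines at $u$ of the values in $A$ all contain $c(z,u)$ and are otherwise disjoint. So they cover $O(m^{3/2})$ pairs of good values. The remaining values at $z$ number at most $\beta m+1$, and their lines cover at most $(\beta m+1)C_1^2m$ such pairs. But at least $m^2/4$ edges at $u$ join good values, a contradiction.

Lightness is also transitive. Let $j$ be light and $y$ heavy for $z$. At least $m^2/4$ edges at $z$ join good values adjacent to $c(z,y)$, and each value at $j$ occurs on at most $C_1^2m$ of them. So $c(z,y)$ is adjacent to at least $m/(4C_1^2)-\beta m>C_1\sqrt m$ good values at $j$. Therefore $y$ is heavy for $j$, and $c(j,y)=c(z,y)$.

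*Step 2: some pair is light.* Suppose that all pairs are heavy. Let $H(z,b)$ consist of the edges at $z$ between good values other than $b$. We check the hypotheses of Lemma 5 with $r=\lceil m/10\rceil$. Condition (i) was shown in Step 1.

At $u$, the edges of $H(z,b)$ take only the value $c(z,u)$, unless a good value $p\ne b$ lies outside the large line. In the latter case the edges of $H(z,b)$ containing $p$ take at least $0.9m$ values at $u$, and so $p=c(u,z)$. This proves (ii).

By Lemma 5, all edges of some $H(z,b)$ agree outside $z$. The loss of $z$ is then at most $k_z+(\beta m+1)k_z$, contrary to our assumption.

*Step 3: a class of light pairs.* By Steps 1 and 2, there is a set $Z$ with $|Z|\ge2$ whose coordinates are light for one another and heavy for all other coordinates. For $y\notin Z$, the value $\ell_y=c(z,y)$ does not depend on $z\in Z$.

Choose $j\in Z$ with $k_j$ smallest, and put $Z'=Z\setminus\{j\}$. Divide $\mathcal F$ into *parts* according to the values outside $Z'$. The loss of $Z'$ is the sum of $|\mathcal B|-1$ over all parts $\mathcal B$. Call a part *main* if it has the value $\ell_y$ at every $y\notin Z$. There is at most one main part for each value $c$ at $j$.

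Fix $z\in Z'$ and write $k=k_z$. A pair of values at $z$ *occurs* in a part if the part takes both values. No pair occurs in two parts. Let $W_z$ be the number of pairs that occur in none. We claim that

$$\text{at most $W_z$ pairs occur in parts that are not main.} \tag{2}$$

Call a value $a$ at $z$ *stray* if it is not adjacent to $\ell_y$ for some $y\notin Z$. A pair occurring in a part that is not main contains a stray value, by square-freeness. We show that a stray value $a$ lies in at most $m/4$ occurring pairs.

Fix $y$ with $a$ not adjacent to $\ell_y$. Consider the good values $b$ adjacent to $\ell_y$ such that $\{a,b\}$ occurs. Let $y_b$ and $j_b$ be the values at $y$ and $j$ of the part in which it occurs. The values $y_b$ are distinct and different from $\ell_y$. Discard those $b$ for which $y_b$ is not adjacent to $c(y,j)$; there are at most $m/100$ of them. Discard also those with $j_b=c(y,j)$; there are at most $C_1\sqrt m$ of them.

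A value at $j$ other than $c(y,j)$ shares at most one neighbor at $y$ with $c(y,j)$. So the remaining values $j_b$ are distinct. They are all adjacent to $a$, so there are fewer than $m/10$ of them. Adding the values $b$ that are not good or not adjacent to $\ell_y$, we stay below $m/4$.

Thus, if there are $t$ stray values, then at most $tm/4$ pairs occur in parts that are not main, while $W_z\ge t(k-1-m/4)/2\ge tm/4$. This proves (2).

*Step 4: the main parts are nearly balanced.* For a value $c$ at $j$, let $s_c$ be the number of values taken at $z$ by the corresponding main part, with $s_c=0$ if there is no such part. Put $E=W_z+m^{3/2}$. By (2),

$$\sum_cs_c^2\ge k(k-1)-4W_z. \tag{3}$$

Let $s=\max_c s_c$; we have $s<m/10$. There are $s(k-s)$ pairs with exactly one element in the corresponding set of $s$ values. As in Step 1, only $O(m^{3/2})$ of them occur in main parts. So $sk=O(E)$ by (2).

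Let $R=\{c:s_c>\sqrt k\}$ and $S=\sum_{c\in R}s_c$. Since the value sets pairwise share at most one element, the Cauchy–Schwarz inequality gives $S^2\le k(|R|^2+S)$. Hence $S\le|R|\sqrt k+k$, and

$$\sum_{c\in R}(s_c^2-k)\le2s\sum_{c\in R}(s_c-\sqrt k)\le2sk=O(E).$$

There are $k_j$ values $c$, so (3) now yields

$$k(k-k_j)+\sum_{c\notin R}(k-s_c^2)\le\sum_{c\in R}(s_c^2-k)+k+4W_z=O(E).$$

Both terms on the left are nonnegative, because $k_j\le k$. Therefore $\sum_c|s_c^2-k_j|=O(E)$.

Put $m'=\lceil0.9\sqrt{k_j}\rceil$, so that $8\le m'\le2\sqrt m<m$. Call $z$ *regular* in a part if the part is main and takes between $m'$ and $3m'/2$ values at $z$. If $s_c$ is outside this range, then $s_c^2\le5|s_c^2-k_j|$. Let $P_z$ be the number of pairs occurring in parts where $z$ is regular. We conclude that, for an absolute constant $C_2$,

$$P_z\ge\binom{k_z}2-C_2(W_z+m^{3/2}). \tag{4}$$

*Step 5: the loss of $Z'$.* Regard each part as a family on $Z'$, and delete its coordinates that are not regular. Each deletion loses at most the number of pairs of values at the deleted coordinate. What remains is $m'$-balanced, so the induction hypothesis applies to it. Summing over all parts, we find that the loss of $Z'$ is at most

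$$\sum_{z\in Z'}\left(\binom{k_z}2-W_z-\varepsilon(m')P_z\right).$$

We may assume that $\varepsilon(m')C_2\le1$. By (4), the term of $z$ is then at most

$$\Big(1-\varepsilon(m')\big(1-O(m^{-1/2})\big)\Big)\binom{k_z}2.$$

Since $m'\le2\sqrt m$, we have $(1+m'^{-1/4})(1-O(m^{-1/2}))\ge1+m^{-1/4}$ for $m>m_0$. So the term is at most $(1-\varepsilon(m))\binom{k_z}2$, as required. $\square$

**Proof of Theorem 7.** First let $d=1$. For $4\le k<12$ the bound follows from Theorem 4, provided $\eta$ is small enough. For $k\ge12$, put $m=\lceil2k/3\rceil$ and delete the coordinates with fewer than $m$ values. Each deletion loses at most $\frac49\binom k2$. The remaining family is $m$-balanced, and Lemma 8 gives

$$N(n,k,1)\le1+(1-\eta)\binom k2n.$$

For $d\ge2$ we use the recursion underlying (1). Consider a family of Natarajan dimension at most $d$ on $[n]$, and a pair $\{a,b\}\subseteq[k]$. The functions on $[n-1]$ that extend to members of the family both by $a$ and by $b$ form a family of dimension at most $d-1$. Hence

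$$N(n,k,d)\le N(n-1,k,d)+\binom k2N(n-1,k,d-1).$$

The claimed bound satisfies this recursion with equality, and it equals 1 for $n=0$. The theorem follows by induction. $\square$
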